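\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{tikz}
\usepackage{fullpage}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A tight logarithmic cut-set gap for single-layer networks\\ with errors on the source edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the ($1$-shot) capacity of a multicast network, in which an adversary corrupts up to $t$ edges from a prescribed set, with the value $k$ of the generalized network Singleton bound. Suppose that the vulnerable edges are those leaving the source and that no path contains two relays, i.e., two intermediate nodes of in-degree at least two. Over large alphabets the capacity is then $\Omega(k/\log(2+t/k))$. It is asymptotically at least $k/2$ if the terminals share no outgoing edge of a relay, which covers all simple $3$-level networks. With shared edges the logarithm is necessary: there are such networks in which each terminal on its own can be served at rates approaching $k$, while the multicast capacity is $O(k/\log t)$ for every alphabet. With two layers of relays and vulnerable edges away from the source, the capacity can be $O(\sqrt{k})$ even for a single terminal.

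\medskip
\noindent\textbf{Mathematics Subject Classification} 94B65, 94A24
\end{abstract}

\section{Introduction}\label{sec_intro}

In a network without errors, a source can send a common message to all terminals at the rate that the weakest terminal could receive on its own, and this rate is the size $\mu$ of a smallest cut \cite{ACLY}. If an adversary may corrupt any $t$ edges, then the weakest terminal still determines the capacity, which equals $\max\{0,\mu-2t\}$ over large fields \cite{CY,YC}. Much less is known if the adversary is restricted to a given set $\cU$ of edges. The counterpart of $\mu-2t$ is then the value $k$ of the generalized network Singleton bound \cite{BKR,RK}. This is the number of edge-disjoint paths to each terminal that are guaranteed to survive the deletion of $2t$ edges of $\cU$.

The diamond network shows that $k$ need not be attained \cite{BR}. Exact values and bounds for several families of networks with two intermediate nodes were obtained in \cite{BKR,HKKR,Kurz}, see also \cite{CMRS} for repeated uses of these networks. In the related models with unequal link capacities or adversarial nodes, linear codes are insufficient \cite{KHEA,KTT}, and \cite{KTT} contains a network whose capacity stays below the cut-set bound for all block lengths. The general problem is at least as hard as multiple-unicast network coding \cite{HHLK}, so that a simple exact formula is not to be expected.

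Here we ask by which factor the capacity can fall short of $k$. We mainly work in the setting of Kurz \cite{Kurz}, where $\cU$ consists of the edges leaving the source. An intermediate node with at least two incoming edges is called a relay, and a network is called single-layer if no path contains two relays, see Figure~\ref{fig_example}. For such networks and large alphabets we show that the worst possible factor is $\Theta(\log t)$. Theorem~\ref{thm_log} provides codes of rate $\Omega(k/\log(2+t/k))$ for every single-layer network. Theorem~\ref{thm_multicast} provides single-layer networks whose capacity is $O(k/\log t)$ for every alphabet, although each terminal on its own can be served at rates approaching $k$. So the multicast theorem fails by an unbounded factor, and no upper bound that examines one terminal at a time is always within a constant factor of the capacity. We know of no earlier example with an unbounded factor in this model.

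\begin{figure}[htp]
\begin{center}
\begin{tikzpicture}[thick,>=stealth,every node/.style={circle,draw,inner sep=2pt}]
\node (S) at (0,0) {$S$};
\node (T) at (7.5,0) {$T$};
\foreach \i in {1,...,5} {\node (P\i) at (2.5,{2.1-0.7*\i}) {\scriptsize $\i$}; \draw[dashed,->] (S)--(P\i);}
\foreach \j in {1,2,3} {\node (V\j) at (5,{2-\j}) {$V_{\j}$}; \draw[->] (V\j)--(T);}
\foreach \i/\j in {1/1,2/1,3/1,2/2,3/2,4/2,3/3,4/3,5/3} {\draw[->] (P\i)--(V\j);}
\end{tikzpicture}
\caption{A single-layer network with three relays. The dashed edges are vulnerable.}
\label{fig_example}
\end{center}
\end{figure}

Section~\ref{sec_preliminaries} fixes the notation. In Section~\ref{sec_structure} we construct nonlinear outer codes for which a relay can certify data that it does not forward, by reporting inner products with data that does reach the terminal. The resulting decoding criterion is Theorem~\ref{thm_criterion}. Section~\ref{sec_lower} contains the lower bounds. They include the rate $k/2$ for all single-layer networks in which the terminals share no outgoing edge of a relay, see Theorem~\ref{thm_half}. The upper bounds are proved in Section~\ref{sec_upper}. There we also show that the factor is unbounded for a single terminal, if two layers of relays and vulnerable edges away from the source are allowed. Section~\ref{sec_conclusion} lists what remains open.

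Single-layer networks are a natural class in this context. They include all $2$-level networks, in particular the generalized diamond networks of \cite{Kurz}, as well as the butterfly and the combination networks. They also include the simple $3$-level networks, to which the double-cut-set bound of \cite{BKR} reduces arbitrary networks. In contrast to the $2$-level case, one corrupted symbol can reach many relays, and one output of a relay may have to serve many terminals.

\section{Preliminaries}\label{sec_preliminaries}

Our model is that of \cite{BKR,Kurz,RK}. We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{0,a\}$.

\begin{definition}
A \emph{network} $\cN=(\cV,\cE,S,\mathbf{T})$ consists of a finite acyclic directed multigraph $(\cV,\cE)$, a \emph{source} $S$ without incoming edges, and a nonempty set $\mathbf{T}\not\ni S$ of \emph{terminals} without outgoing edges. The other nodes are \emph{intermediate}. Every node lies on a directed path from $S$ to a terminal.
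\end{definition}

Each edge carries one symbol from an alphabet $\cA$ of size $q\ge 2$. We write $in(V)$ and $out(V)$ for the sets of edges entering and leaving a node $V$. An \emph{outer code} is a nonempty set $C\subseteq\cA^{out(S)}$, and a \emph{network code} $F$ assigns a function $F_V\colon\cA^{in(V)}\to\cA^{out(V)}$ to each intermediate node. An omniscient adversary may replace the symbols on at most $t\ge1$ edges of a set $\cU\subseteq\cE$ of \emph{vulnerable} edges.

\begin{definition}
The pair $(C,F)$ is \emph{$t$-error correcting} if no terminal can be made to receive the same input for two different codewords. The \emph{($1$-shot) capacity} $C_1(\cN,\cA,\cU,t)$ is the maximum of $\log_q|C|$ over all such pairs. We set
\[
 \gamma(\cN,\cU,t):=\liminf_{|\cA|\to\infty}C_1(\cN,\cA,\cU,t).
\]
The \emph{Singleton value} is
\[
 k=k(\cN,\cU,t):=\min_{T\in\mathbf{T}}\ \min_{\cE'}\ \Big(|\cE'\setminus\cU|+\big(|\cE'\cap\cU|-2t\big)_+\Big),
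\]
where $\cE'$ runs over the edge-cuts between $S$ and $T$. If $\cU=out(S)$, then we drop $\cU$ from the notation.
\end{definition}

By Menger's theorem, $k$ is the largest integer such that, after deleting any set of at most $2t$ vulnerable edges, there are still $k$ edge-disjoint paths from $S$ to each terminal.

The theory for unrestricted adversaries gives a first lower bound. Divide each symbol into $k+2t$ packets and use only $k$ of them on each vulnerable edge. Then every cut carries at least $k(k+2t)$ packets, and at most $tk$ packets are corrupted. By \cite{CY} we can transmit $k^2$ packets, so that
\begin{equation}\label{eq_linear}
 \gamma(\cN,\cU,t)\ge \frac{k^2}{k+2t}.
\end{equation}
This bound loses a factor $1+2t/k$, which we will replace by its logarithm for the following networks.

\begin{definition}
An intermediate node is a \emph{relay} if it has at least two incoming edges and a \emph{repeater} otherwise. A network is \emph{single-layer} if no directed path contains two relays. A single-layer network is \emph{unshared} if only one terminal can be reached from each outgoing edge of a relay.
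\end{definition}

A single-layer network with one terminal is unshared. This applies to the simple $3$-level networks of \cite{BKR}, whose first level consists of repeaters. Every $2$-level network, with any number of terminals, is unshared too.

Let $\cN$ be single-layer, let $\cU=out(S)$, and abbreviate $\cI:=out(S)$. If we follow an incoming edge of a terminal $T$ backwards through repeaters, we arrive at an outgoing edge of a relay or of $S$. We call the edges obtained in this way the \emph{links} of $T$ and denote their set by $J_T$. The \emph{view} $A_j\subseteq\cI$ of a link $j$ is the nonempty set of source edges that start a path containing $j$.

Let $y\in\cA^{\cI}$ be the word on the source edges after the attack. If all repeaters copy their input, then for arbitrary functions $F_j\colon\cA^{A_j}\to\cA$ we can arrange that $T$ learns $F_j(y|_{A_j})$ for all $j\in J_T$. If $j\in\cI$, then $T$ evaluates $F_j$ itself. Hence, in an unshared network the functions $F_j$ can be chosen separately for each terminal.

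Every path from $S$ to $T$ contains a link $j\in J_T$ and starts with an edge of $A_j$. So, for $P\subseteq\cI$ and $Q\subseteq J_T$, we have
\begin{equation}\label{eq_cut}
 k\le |Q|+\big(|P|-2t\big)_+\qquad\text{whenever } A_j\subseteq P\text{ for all }j\in J_T\setminus Q.
\end{equation}

In \cite[Theorem 2.21]{BKR} the value $k$ is stated as an upper bound for the capacity. As observed in \cite{KHEA,KTT}, Singleton's argument requires care if a corrupted edge of a cut can influence another edge of the same cut. This does not happen for the minimal cuts of a $2$-level network, but in general $k$ can be exceeded.

\begin{example}
Let $t=1$ and $\cI=[5]$. Suppose that the only terminal has two links with view $\{1,2\}$ and one link with view $[5]$, so that $k=1$. For an odd prime $p\le q/2$ the words $(a,a,b,a+b,a+2b)\in\F_p^5$ form a code with minimum distance $3$. The relay with view $[5]$ decodes and sends $b$ together with the index of an uncorrupted edge in $\{1,2\}$. The other two links forward the symbols of these two edges. Thus $\gamma(\cN,1)\ge2$.
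\end{example}

For this reason we speak of the Singleton value, and we do not use it as an upper bound for general networks. Discarding the problematic cuts can only increase the minimum, so that the gaps found in Section~\ref{sec_upper} persist.

\section{A decoding criterion for single-layer networks}\label{sec_structure}

In this section $\cN$ is single-layer, $\cU=out(S)$, and $T$ is a fixed terminal. We first distribute the capacity of the links of $T$ as evenly as possible among the source edges. This is a lexicographically optimal flow in the sense of \cite{Fujishige,Megiddo}.

Among all real numbers $f_{ji}\ge0$, where $j\in J_T$ and $i\in\cI$, with $f_{ji}=0$ for $i\notin A_j$ and $\sum_i f_{ji}=1$ for all $j$, fix a choice that minimizes
\[
 \sum_{i\in\cI}\theta_i^2,\qquad\text{where}\quad \theta_i:=\sum_{j\in J_T}f_{ji}.
\]
With $\lambda_j:=\min\{\theta_i: i\in A_j\}$ we have
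\begin{equation}\label{eq_level}
 f_{ji}>0\ \Longrightarrow\ \theta_i=\lambda_j,
\end{equation}
since otherwise moving a small part of $f_{ji}$ to an edge of $A_j$ with smaller $\theta$ decreases the sum of squares. We set $w_i:=\min\{1,\theta_i\}$ and $w(G):=\sum_{i\in G}w_i$. For $R\subseteq\cI$ let $\Gamma(R)$ be the union of those views $A_j$, $j\in J_T$, that meet $R$.

\begin{lemma}\label{lemma_weights}
Let $E,E'\subseteq\cI$ have size at most $t$, let $K=E\cap E'$, and let $\cI\setminus(E\cup E')$ be the disjoint union of $R_0$ and $R_1$. Then $G:=\Gamma(R_1)\setminus(K\cup R_0)$ satisfies
\[
 |R_0|+w(G)\ge k/2.
\]
\end{lemma}
\begin{proof}
Let $\lambda\in[0,1]$ be the $(|K|+1)$-th largest of the numbers $w_i$, $i\in G$, counted with multiplicity, or $\lambda=0$ if $|G|\le|K|$. Then $\lambda|K|\le w(G)$. Put $G^+=\{i\in G:\theta_i>\lambda\}$. If $\lambda<1$, then $|G^+|\le|K|$. If $\lambda=1$, then $|G^+|=w(G^+)$. In both cases $(|G^+|-|K|)_+\le w(G^+)$.

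We apply \eqref{eq_cut} to
\[
 P=E\cup E'\cup R_0\cup G^+\qquad\text{and}\qquad Q=\{j\in J_T: A_j\cap R_1\neq\emptyset,\ \lambda_j\le\lambda\}.
\]
Let $j\in J_T\setminus Q$. If $A_j$ misses $R_1$, then $A_j\subseteq E\cup E'\cup R_0$. Otherwise $A_j\subseteq\Gamma(R_1)$ and $\lambda_j>\lambda$, so that $A_j\subseteq K\cup R_0\cup G^+$. Thus the condition in \eqref{eq_cut} holds. From $|E\cup E'|\le 2t-|K|$ we get
\[
 (|P|-2t)_+\le |R_0|+w(G^+).
\]
By \eqref{eq_level}, $f_{ji}>0$ with $j\in Q$ implies $i\in\Gamma(R_1)$ and $\theta_i\le\lambda$. Hence
\[
 |Q|=\sum_{j\in Q}\sum_i f_{ji}\le\sum_{i\in\Gamma(R_1),\,\theta_i\le\lambda}\theta_i\le w(G\setminus G^+)+\lambda|K|+\lambda|R_0|.
\]
Adding the last two inequalities gives $k\le 2w(G)+2|R_0|$.
\end{proof}

Next we construct the outer codes. In an MDS code of dimension $r$, any $r$ equal coordinates force two codewords to coincide. We need codes for which a much cheaper test on a pair of coordinates can replace such an equality.

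\begin{definition}
Let $\cP$, $\Lambda$, $\Sigma$ be finite sets and $\beta\colon\Lambda\times\Lambda\to\Sigma$. Two words $x,x'\in\Lambda^{\cP}$ \emph{match} on a one-element set $\{p\}\subseteq\cP$ if $x_p=x'_p$. They \emph{match} on a two-element subset of $\cP$ if its elements can be named $p,p^*$ such that
\[
 \beta(x_p,\xi)=\beta(x'_p,\xi)\quad\text{for some }\xi\in\{x_{p^*},x'_{p^*}\}.
\]
\end{definition}

The use of integer vectors on a sphere in the next proof goes back to Behrend \cite{Behrend}. It is also the mechanism of the polytope codes of Kosut, Tong, and Tse \cite{KTT}, which are formulated with norms and inner products in \cite{FKW}. We add a polynomial variable, so that one code has the required form for all choices of the disjoint sets at once, each at its own evaluation point.

\begin{lemma}\label{lemma_code}
Fix a finite set $\cP$ and an integer $1\le r\le|\cP|$. For each integer $N\ge2$ there are $\Lambda$, $\Sigma$, $\beta$, and a set $\cX\subseteq\Lambda^{\cP}$ such that no two different words of $\cX$ match on $r$ pairwise disjoint sets and, as $N\to\infty$,
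\[
 \log|\Lambda|\sim N^3\log N,\qquad \log|\cX|\sim rN^3\log N,\qquad \log|\Sigma|=O(N^2\log N).
\]
\end{lemma}
\begin{proof}
List all $r$-tuples of pairwise disjoint subsets of $\cP$ of size one or two as $(\pi^\alpha_1,\dots,\pi^\alpha_r)$, where $\alpha\in[m]$. By Lagrange interpolation and clearing denominators we find an integer $c\ge1$ and polynomials $g_{p,s}\in\Z[z]$ of degree less than $m$, for $p\in\cP$ and $s\in[r]$, with
\[
 g_{p,s}(\alpha)=\begin{cases}c&\text{if }p\in\pi^\alpha_s,\\ 0&\text{otherwise,}\end{cases}\qquad\text{for all }\alpha\in[m].
\]
These data do not depend on $N$.

A \emph{message} is a tuple $M=(M_1,\dots,M_r)$ of polynomials in $z$ of degree less than $N$ whose coefficients are vectors in $\{0,\dots,N-1\}^{N^2}$. There are $N^{rN^3}$ messages. We encode $M$ as the word $x$ with
\[
 x_p=\sum_{s=1}^r g_{p,s}M_s .
\]
For an integer $B$ that is independent of $N$, each $x_p$ lies in the set $\Lambda$ of polynomials of degree less than $N+m$ with coefficients in $\{-BN,\dots,BN\}^{N^2}$. For $\xi,\zeta\in\Lambda$ let $\beta(\xi,\zeta)$ be the matrix of the standard inner products of the coefficients of $\xi$ with the coefficients of $\zeta$, and let $\Sigma$ be the set of these matrices. Then
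\[
 |\Lambda|=(2BN+1)^{(N+m)N^2}\qquad\text{and}\qquad |\Sigma|\le(2B^2N^4+1)^{(N+m)^2}.
\]
We keep only the messages for which $(\beta(x_p,x_p))_{p\in\cP}$ takes a most frequent value, and let $\cX$ be the set of their encodings. At least $N^{rN^3}/|\Sigma|^{|\cP|}$ messages remain.

Suppose that the encodings $x,x'$ of two remaining messages $M\neq M'$ match on $\pi^\alpha_1,\dots,\pi^\alpha_r$. Write $\xi^{[\nu]}$ for the coefficient of $(z-\alpha)^\nu$ in the expansion of $\xi$ at $\alpha$. It is a fixed linear combination of the coefficients of $\xi$, so that $\beta(\xi,\zeta)$ determines $\langle\xi^{[\nu]},\zeta^{[\nu]}\rangle$. Let $\nu$ be minimal such that $\delta:=c\,(M_s-M'_s)^{[\nu]}\neq0$ for some $s$, and fix such an $s$. By the minimality of $\nu$ and the disjointness of the sets, we have
\begin{equation}\label{eq_leading}
 (x_p-x'_p)^{[\nu]}=\sum_{s'=1}^r g_{p,s'}(\alpha)\,(M_{s'}-M'_{s'})^{[\nu]}=\delta\qquad\text{for all }p\in\pi^\alpha_s .
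\end{equation}
Since $x,x'$ match on $\pi^\alpha_s$, this set cannot have size one. So $\pi^\alpha_s=\{p,p^*\}$ and $\beta(x_p,\xi)=\beta(x'_p,\xi)$ for some $\xi\in\{x_{p^*},x'_{p^*}\}$. Put $a=x_{p^*}^{[\nu]}$ and $a'=(x'_{p^*})^{[\nu]}$. Equation~\eqref{eq_leading} for $p$ shows that $\delta$ is orthogonal to $a$ or to $a'$. For $p^*$ it gives $a-a'=\delta$. Moreover, $\|a\|=\|a'\|$ since $\beta(x_{p^*},x_{p^*})=\beta(x'_{p^*},x'_{p^*})$. Hence
\[
 \langle\delta,a\rangle=-\langle\delta,a'\rangle=\tfrac12\|\delta\|^2>0,
\]
which is a contradiction. Applied to $r$ one-element sets, this also shows that the encoding is injective, which gives the size of $\cX$.
\end{proof}

We call the coordinates in $\cP$ \emph{packets} and distribute them over the source edges. In the following criterion $\cP_i$ is the set of packets sent on edge $i$, and $\cD_i$ is the set of those whose received values are delivered to $T$.

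\begin{theorem}\label{thm_criterion}
Let $\cP$ be the disjoint union of sets $\cP_i$, $i\in\cI$, with $|\cP_i|\ge u$, and let $\cD_i\subseteq\cP_i$. Let $\cX$ be as in Lemma~\ref{lemma_code}, where
\begin{equation}\label{eq_criterion}
 r\le \frac{uk}{2}-\sum_{i\in\cI}\big(uw_i-|\cD_i|\big)_+ .
\end{equation}
Suppose that $y\in\Lambda^{\cP}$ differs from $x\in\cX$ in at most $t$ of the blocks $\cP_i$. Then $x$ is determined by
\begin{itemize}
 \item[(a)] the values $y_p$ for all $p\in\bigcup_i\cD_i$, and
 \item[(b)] the values $\beta(y_p,y_{p^*})$ for all $j\in J_T$ and all $p,p^*\in\bigcup_{i\in A_j}\cP_i$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $(x,y)$ and $(x',y')$ give the same data, and let $E,E'\subseteq\cI$ index the corrupted blocks. Put $K=E\cap E'$, $Z=(E\cup E')\setminus K$, and $R=\cI\setminus(E\cup E')$.

For $i\in R$ and $p\in\cD_i$ we have $x_p=y_p=y'_p=x'_p$, so that $x,x'$ match on $\{p\}$. Now consider the bipartite graph that joins $p\in\cP_i\setminus\cD_i$ with $i\in R$ to $p^*\in\cD_{i^*}$ with $i^*\in Z$ whenever $i$ and $i^*$ lie in a common view $A_j$, $j\in J_T$. For such a pair $\xi:=y_{p^*}=y'_{p^*}$ lies in $\{x_{p^*},x'_{p^*}\}$, because $i^*$ belongs to only one of $E$ and $E'$. By (b) we have $\beta(x_p,\xi)=\beta(x'_p,\xi)$. So $x,x'$ match on every edge of the graph.

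By K\H{o}nig's theorem the graph has a matching and a vertex cover $W$ of the same size. Let $R_0=\{i\in R:\cP_i\setminus\cD_i\subseteq W\}$ and $R_1=R\setminus R_0$. Then $\cD_{i^*}\subseteq W$ for all $i^*\in\Gamma(R_1)\cap Z$. The set $G$ of Lemma~\ref{lemma_weights} is contained in $R_1\cup(\Gamma(R_1)\cap Z)$. The one-element sets found above and the edges of the matching are pairwise disjoint, and their number is
\[
 \sum_{i\in R}|\cD_i|+|W|\ \ge\ \sum_{i\in R_0}|\cP_i|+\sum_{i\in G}|\cD_i|\ \ge\ u\big(|R_0|+w(G)\big)-\sum_{i\in\cI}\big(uw_i-|\cD_i|\big)_+\ \ge\ r.
\]
Thus $x=x'$ by Lemma~\ref{lemma_code}.
\end{proof}

Note that $\cX$ depends on $\cP$, $r$, and $N$ only, so that the same outer code can serve all terminals.

\section{Lower bounds for the capacity}\label{sec_lower}

Both constructions in this section have the following form. We fix $\cP$ and $r$, take $\cX$ from Lemma~\ref{lemma_code}, and identify $\Lambda$ with an arbitrary subset of a finite field $\F$ with $|\Lambda|\le|\F|<2|\Lambda|$. Each source edge and each link carries at most $b$ elements of $\F$, where $b$ does not depend on $N$. In addition, each link reports the values of $\beta$ on all pairs of packets in its view, so that every terminal knows the data in Theorem~\ref{thm_criterion}(b). A symbol received on a source edge that does not have the prescribed format is read as a fixed symbol that does.

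Such a scheme works for all alphabets of size at least $q_N:=|\F|^b\,|\Sigma|^{|\cP|^2}$. We have $\log q_N\sim bN^3\log N\sim\log q_{N+1}$. So, if every terminal can decode $\cX$ for all large $N$, then
\begin{equation}\label{eq_rate}
 \gamma(\cN,t)\ge r/b .
\end{equation}

\begin{theorem}\label{thm_half}
For every unshared single-layer network $\cN$ with $\cU=out(S)$ we have $\gamma(\cN,t)\ge k/2$.
\end{theorem}
\begin{proof}
We may assume $k\ge1$. Let $u$ be a large even integer, $|\cP_i|=u$ for all $i$, and $r=uk/2-|\cE|^2$. Then $1\le r\le|\cP|$ since $k\le|\cI|$. For each terminal $T$ we use its own numbers $f_{ji}$ and let the link $j\in J_T$ forward
\[
 \left\lfloor \frac{uf_{ji}}{\max\{1,\theta_i\}}\right\rfloor
\]
packets of $\cP_i$. For fixed $j$ these numbers add up to at most $u$. For fixed $i$ they add up to a value between $uw_i-|J_T|$ and $uw_i\le u$. So different links of $T$ can forward different packets, and then $|\cD_i|\ge uw_i-|J_T|$. Hence \eqref{eq_criterion} holds and $T$ can decode. Now apply \eqref{eq_rate} with $b=u$ and let $u$ tend to infinity.
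\end{proof}

In particular, every simple $3$-level network satisfies $\gamma(\cN,t)\ge k/2$. For $2$-level networks with any number of terminals we get $k/2\le\gamma(\cN,t)\le k$, where the upper bound is \cite[Corollary 5.2]{BKR} applied to each terminal.

A shared link cannot follow the numbers $f_{ji}$ of a particular terminal. Instead it will send generic linear combinations of the packets in its view. A terminal can resolve these combinations if the number of packets per edge is adapted to its values $\theta_i$. We therefore run logarithmically many separate streams, one for each order of magnitude of $\theta_i$.

\begin{theorem}\label{thm_log}
For every single-layer network $\cN$ with $\cU=out(S)$ and $k\ge1$ we have
\[
 \gamma(\cN,t)\ge\frac{k}{6\log_2(1+t/k)+42}.
\]
\end{theorem}
\begin{proof}
Let $\ell=\lceil\log_2(1+12t/k)\rceil$, $\eta=2^{-\ell}$, $u=6/\eta$, and $r=uk/6$. Note that $2t\eta\le k/6$.

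For each $\lambda\in\{1,\frac12,\frac14,\dots,\eta\}$ every source edge $i$ carries $u\lambda$ packets, which belong to \emph{stream $\lambda$}. Together they form $\cP_i$, so that $|\cP_i|\ge u$ and $r\le|\cP|$. Moreover, every source edge carries $u\eta$ elements of $\F$ that belong to an \emph{extra stream} and will be specified below.

For each of the $\ell+2$ streams, every link $j$ sends $u$ linear combinations over $\F$ of the received elements of this stream on the edges in $A_j$. So each stream has a coefficient matrix with $u$ rows for every link and one column for every element of the stream. An entry in a row of $j$ and a column of $i$ is \emph{free} if $i\in A_j$ and zero otherwise. A minor is a nonzero polynomial in the free entries iff these entries contain a perfect matching between its rows and columns. Since the sizes of the matrices do not depend on $N$, for large $N$ we can choose the free entries in $\F$ such that none of these nonzero polynomials vanishes. Then the rank of each submatrix equals the maximum size of a matching among its free entries. As the graph is bipartite, this rank is at least the total weight of any fractional matching.

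Fix a terminal $T$ with its numbers $f_{ji}$, $\theta_i$, $\lambda_j$, $w_i$. For a stream with $u\lambda$ elements per edge, give the weight
\begin{equation}\label{eq_fractional}
 \frac{f_{ji}}{u\max\{\theta_i,\lambda\}}
\end{equation}
to every entry in a row of $j\in J_T$ and a column of $i$. The weights in each row add up to at most $1$, and those in a column of $i$ add up to $\min\{1,\theta_i/\lambda\}$. So they form a fractional matching. We set
\[
 \mu_T:=\sum_{i\in\cI}\min\{\theta_i,\eta\}
\]
and distinguish two cases.

\medskip
First let $\mu_T\le k/3$. In stream $\lambda$, the rows of the links $j\in J_T$ with $\lambda_j\ge\lambda$ involve only edges $i$ with $\theta_i\ge\lambda$. By \eqref{eq_level} each column of such an edge receives total weight $1$ from these rows. So the corresponding submatrix has full column rank, and $T$ can compute the received packets of stream $\lambda$ on all edges $i$ with $\theta_i\ge\lambda$. Let $\cD_i$ consist of the packets of edge $i$ in the streams $\lambda\le\theta_i$.

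If $\theta_i\ge\eta$ and $\lambda$ is the largest of these streams, then $2\lambda\ge w_i$ and
\[
 |\cD_i|=u\left(\lambda+\tfrac{\lambda}{2}+\dots+\eta\right)=u(2\lambda-\eta)\ge uw_i-u\eta.
\]
If $\theta_i<\eta$, then $uw_i=u\theta_i$. Thus the sum in \eqref{eq_criterion} is at most $u\mu_T\le uk/3$, and $T$ can decode by Theorem~\ref{thm_criterion}.

\medskip
Now let $\mu_T>k/3$. Let $Y=\F^{u\eta|\cI|}$ be the space of all values of the extra stream, and let $B_T$ be the linear map on $Y$ given by the rows of the links of $T$. The weights \eqref{eq_fractional} with $\lambda=\eta$ add up to $u\mu_T$, so that $B_T$ has rank at least $u\mu_T$. For $Z\subseteq\cI$ with $|Z|\le2t$ let $Y_Z\subseteq Y$ be the subspace of vectors supported on the edges in $Z$. The codimension of $\ker B_T+Y_Z$ in $Y$ is at least
\[
 u\mu_T-2tu\eta\ge uk/3-uk/6=r.
\]
The number of pairs $(T,Z)$ with $\mu_T>k/3$ does not depend on $N$. So, for large $N$, there is an $r$-dimensional subspace $Y'\subseteq Y$ that meets all spaces $\ker B_T+Y_Z$ trivially. We have $|\cX|\le|\F|^r$, since any $r$ coordinates determine a word of $\cX$. We let the extra stream carry the image of $x$ under a fixed injection $\cX\to Y'$. If two elements of $Y'$ lead to the same observation at $T$, then their difference lies in some $\ker B_T+Y_Z$ and hence is zero. So $T$ can decode. If no terminal belongs to this case, then the extra stream is set to zero.

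\medskip
Each source edge carries $2u$ elements of $\F$ and each link carries $(\ell+2)u$ of them. By \eqref{eq_rate} we get $\gamma(\cN,t)\ge k/(6(\ell+2))$, and $\ell+2\le\log_2(1+t/k)+7$.
\end{proof}

\section{Upper bounds for the capacity}\label{sec_upper}

The bounds in this section hold for all alphabets and all codes. We let $X$ be uniformly distributed on the outer code $C$ and measure entropy $H$ and mutual information $I$ to the base $q$, so that $H(X)=\log_q|C|$. The adversary will replace part of the input of a relay by a fresh sample from its conditional distribution given the rest of that input. This does not change the distribution of what the relay sees. A first application shows that the constant $1/2$ in Theorem~\ref{thm_half} cannot be replaced by $1$.

\begin{example}\label{ex_small}
For $t=1$ the network in Figure~\ref{fig_example} has $k=3$, since any three source edges $i_1<i_2<i_3$ can be routed through $V_1,V_2,V_3$ in this order. Let $(C,F)$ be $1$-error correcting and $\kappa=H(X)$. Then $C$ has minimum distance at least $3$, so that $\kappa=H(X_1,X_2,X_3)$. Let $O$ be the output of $V_1$ in the absence of errors. For a two-element set $P\subset[3]$, resample the remaining input of $V_1$ given $X_P$, and let $\tilde O$ be the new output. Together with the other two symbols received by $T$ it determines $X$. Hence
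\[
 \kappa\le 2+I(X;\tilde O)=2+I(X_P;O)\le 4-H(X_P\mid O).
\]
Han's inequality gives $\sum_P H(X_P\mid O)\ge 2H(X_1,X_2,X_3\mid O)\ge2(\kappa-1)$. Summing over the three sets $P$ we obtain $\kappa\le 14/5$.
\end{example}

To obtain unbounded gaps we place relays on the points $v$ of the grid $[n]^L$. A \emph{line in direction $l$} is a set of $n$ points that agree in all coordinates except the $l$-th. The source edges are partitioned into \emph{bundles} indexed by the tuples $(l;v_l,\dots,v_L)$, where $l\in[L]$ is called the \emph{level}. For a codeword $x$ let $x_v^l$ be its restriction to the bundle $(l;v_l,\dots,v_L)$. We write $x_v^{\ge l}=(x_v^l,\dots,x_v^L)$ and define $x_v^{>l}$ and $x_v^{<l}$ in the same way. The points of a line in direction $l$ have the same bundles on the levels above $l$ and pairwise different bundles on all other levels.

\begin{lemma}\label{lemma_grid}
Suppose that the $L$ bundles of each point contain at most $d$ edges in total, and let $\Phi_v(x_v^1,\dots,x_v^L)$ be functions with values in $\cA$. Assume that there are no codewords $x\neq x'$ in $C$, direction $l$, line $g$ in direction $l$, and values $y_v,y'_v$ for the first $l-1$ arguments such that
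\begin{equation}\label{eq_confusion}
 \Phi_v\big(y_v,x_v^{\ge l}\big)=\Phi_v\big(y'_v,(x')_v^{\ge l}\big)\qquad\text{for all }v\in g.
\end{equation}
Then $\log_q|C|\le d+n/L$.
\end{lemma}
\begin{proof}
Put $O_v=\Phi_v(X_v^1,\dots,X_v^L)$ and fix a line $g$ in direction $l$. For $v\in g$ draw $Y_v$ from the conditional distribution of $X_v^{<l}$ given $X_v^{\ge l}$, independently for different $v$ given $X$. Set $\tilde O_v=\Phi_v(Y_v,X_v^{\ge l})$. Then $(X_v^{\ge l},\tilde O_v)$ has the same distribution as $(X_v^{\ge l},O_v)$.

By assumption $\tilde O=(\tilde O_v)_{v\in g}$ determines $X$. The variable $W=X_v^{>l}$ is the same for all $v\in g$ and satisfies $H(W)\le d$. The $\tilde O_v$ are independent given $X$, and the conditional distribution of $\tilde O_v$ depends on $X_v^{\ge l}$ only. Therefore
\begin{align*}
 H(X)&=H(W)+I(X;\tilde O\mid W)\\
 &\le d+\sum_{v\in g}H(\tilde O_v\mid W)-\sum_{v\in g}H(\tilde O_v\mid X)\\
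 &=d+\sum_{v\in g}\Big(H\big(O_v\mid X_v^{>l}\big)-H\big(O_v\mid X_v^{\ge l}\big)\Big).
\end{align*}
We sum this inequality over all $Ln^{L-1}$ lines. Each point $v$ lies on exactly one line in each direction, and its $L$ terms telescope to $H(O_v)\le1$. Thus $Ln^{L-1}H(X)\le Ln^{L-1}d+n^L$.
\end{proof}

\begin{theorem}\label{thm_multicast}
For all integers $L\ge2$ and $t\ge L\cdot2^{4L-5}$ there is a single-layer network $\cN$ with $\cU=out(S)$ and $k=L\cdot4^{L-1}$ such that
\[
 C_1(\cN,\cA,t)\le\frac{3k}{L}\qquad\text{for every alphabet }\cA.
\]
On the other hand, $\gamma(\cN_T,t)\ge k$ for every terminal $T$, where $\cN_T$ is the subnetwork formed by the paths from $S$ to $T$.
\end{theorem}
\begin{proof}
Let $d_0=0$, $d_l=4^{l-1}$ for $l\in[L]$, $n=2Ld_L$, and $t_l=nd_{l-1}$. Then $2t_l\le nd_l/2$, with equality for $l\ge2$, and $t_l\le t_L=L\cdot2^{4L-5}\le t$.

Each bundle of level $l$ consists of $d_l-d_{l-1}$ source edges, and each of these ends in its own repeater. For every $v\in[n]^L$ there is a relay $V_v$ with one incoming edge from each of the $d_L$ repeaters that belong to the bundles of $v$. It has a single outgoing edge, which ends in a repeater $V'_v$. For every line $g$, say in direction $l$, there is a terminal $T_g$. It has one incoming edge from $V'_v$ for each $v\in g$, and $2(t-t_l)$ \emph{direct} edges from $S$. The direct edges are vulnerable but belong to no bundle, which does not affect Lemma~\ref{lemma_grid}. This network is single-layer.

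Fix a line $g$ in direction $l$. For $v\in g$ let $P_v$ be the set of the $d_l$ edges in the bundles of $v$ of level at most $l$. These $n$ sets are pairwise disjoint. Suppose that at most $2t$ source edges are deleted and that $s$ direct edges of $T_g$ survive. Then at most $2t_l+s$ other edges are deleted, so that at most $(2t_l+s)/d_l\le n/2+s$ of the sets $P_v$ are deleted entirely. This leaves at least $s+(n/2-s)=n/2$ edge-disjoint paths to $T_g$. For $l=L$ equality is reached by deleting the direct edges and $n/2$ of the sets $P_v$. Hence $k=n/2=L\cdot4^{L-1}$.

To serve $T_g$ alone, take a Reed--Solomon code of length $nd_l+2(t-t_l)$ and minimum distance $2t+1$ over a field whose size lies between $q^{1/d_l}/2$ and $q^{1/d_l}$. Send one coordinate on each direct edge and on each edge of the sets $P_v$, and let $V_v$ forward the $d_l$ coordinates from $P_v$. The dimension is $nd_l-2t_l\ge nd_l/2$, so that $\gamma(\cN_{T_g},t)\ge n/2=k$.

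Finally, let $(C,F)$ be $t$-error correcting for $\cN$, and let $\Phi_v$ be the output of $V_v$ as a function of the symbols on the bundles of $v$. Suppose that \eqref{eq_confusion} holds. The bundles of level less than $l$ are different for different $v\in g$. So the adversary can produce all $y_v$ from $x$, and likewise all $y'_v$ from $x'$, with at most $nd_{l-1}=t_l$ errors. Split the direct edges of $T_g$ into two halves of size $t-t_l$. If $x$ is sent, the adversary gives the first half its values in $x'$. If $x'$ is sent, the adversary gives the second half its values in $x$. Then $T_g$ receives the same input in both cases, which is a contradiction. So Lemma~\ref{lemma_grid} applies and yields $\log_q|C|\le d_L+n/L=3k/L$.
\end{proof}

\begin{corollary}\label{cor_theta}
For $t\ge32$ let $\rho(t)$ be the supremum of $k(\cN,t)/\gamma(\cN,t)$ over all single-layer networks with $\cU=out(S)$ and $k\ge1$. Then
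\[
 \tfrac1{15}\log_2 t\ \le\ \rho(t)\ \le\ 6\log_2(1+t)+42 .
\]
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm_log}. For the lower bound apply Theorem~\ref{thm_multicast} with $L=1+\lfloor\frac15\log_2t\rfloor$, noting that $L\cdot2^{4L-5}\le2^{5(L-1)}\le t$.
\end{proof}

For the smallest admissible $t$ in Theorem~\ref{thm_multicast} we have $\log_2(t/k)=2L-3$. So the dependence on the ratio $t/k$ in Theorem~\ref{thm_log} is also optimal up to a constant factor.

\subsection{Upper bounds for networks with a single terminal}

By Theorem~\ref{thm_half}, a single-layer network with $\cU=out(S)$ and one terminal loses at most a factor $2$. We now leave this class and let the former terminals report to one new terminal over vulnerable edges. The adversary can then decide which of them is heard.

\begin{theorem}\label{thm_single}
For every integer $L\ge2$ there are a network $\cN$ with a single terminal and at most two relays on each path, a set $\cU\subseteq\cE\setminus out(S)$, and an integer $t\le(20L^2)^L$ such that $k(\cN,\cU,t)=2L^2$ and
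\[
 C_1(\cN,\cA,\cU,t)\le5L\qquad\text{for every alphabet }\cA.
\]
\end{theorem}
\begin{proof}
Let $n=4L^2$ and $a_l=5^{l-1}$. Each bundle now consists of one source edge, which ends in its own repeater. For $v\in[n]^L$ and $l\in[L]$, the repeater of the bundle $(l;v_l,\dots,v_L)$ is joined to a relay $V_v$ by $a_l$ parallel edges, which we call \emph{port $l$} of $V_v$. As before, $V_v$ has a single outgoing edge, which ends in a repeater $V'_v$. For every line $g$, say in direction $l$, there is a relay $W_g$. It has one incoming edge from $V'_v$ for each $v\in g$, and $na_l/2$ parallel edges to the terminal $T$. Let $\cU$ consist of all ports and of $in(T)$, and define $t$ by
\[
 2t=|in(T)|-n/2 .
\]
Since $n/2$ is even, $t$ is an integer, and $t\le(5n)^L=(20L^2)^L$.

The cut $in(T)$ shows $k\le n/2$. For the reverse inequality, assign to a line $g$ in direction $l$ the edges in $out(W_g)$ and in port $l$ of $V_v$ for all $v\in g$. This partitions $\cU$. Delete at most $2t$ vulnerable edges, say $z_g$ of those assigned to $g$, and put $s_g=(na_l/2-z_g)_+$. Then $\sum_gs_g\ge|in(T)|-2t=n/2$. If $s_g>0$, then at least $s_g$ edges from $W_g$ to $T$ survive, and port $l$ of $V_v$ has a surviving edge for more than $n/2$ points $v\in g$.

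We choose $n/2$ paths one after the other, at most $s_g$ of them through $W_g$, where a path through $W_g$ uses port $l$ of some $V_v$ with $v\in g$. An earlier path through port $l'$ of $V_{v'}$ rules out at most one point $v\in g$: the point $v'$ if $l'\neq l$, and the point with the same bundle of level $l$ as $v'$ if $l'=l$. So the paths can be chosen edge-disjoint, and $k=n/2=2L^2$.

Let $(C,F)$ be $t$-error correcting, and let $\Phi_v$ be the error-free output of $V_v$ as a function of the symbols on the $L$ bundles of $v$. Suppose that \eqref{eq_confusion} holds for a line $g$ in direction $l$. The adversary can simulate all $y_v$, or all $y'_v$, by overwriting the ports $1,\dots,l-1$ of the relays $V_v$ with $v\in g$. This costs at most
\[
 t_l:=n(a_1+\dots+a_{l-1})=n(a_l-1)/4
\]
errors, and $W_g$ has the same input in both cases. The number of edges of $in(T)$ that do not come from $W_g$ is $|in(T)|-na_l/2=2(t-t_l)$. By overwriting one half of them if $x$ is sent and the other half if $x'$ is sent, the adversary makes the two inputs of $T$ equal, which is a contradiction. So Lemma~\ref{lemma_grid} applies with $d=L$ and yields $\log_q|C|\le L+n/L=5L$.
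\end{proof}

In these networks the capacity is $O(\sqrt k)$. It falls short of $k$ by a factor of at least $2L/5=\Omega(\log t/\log\log t)$.

\section{Conclusion}\label{sec_conclusion}

For an unrestricted adversary, correcting $t$ errors costs exactly as much as losing $2t$ edges. For single-layer networks with errors on the source edges and large alphabets, we have shown that the worst-case price of errors is an additional factor $\Theta(\log t)$. The logarithm is due to relay outputs that serve several terminals, since the factor is at most $2$ without them.

Table~\ref{table_summary} collects the bounds as functions of $t$. The entries $2t+1$ come from \eqref{eq_linear}. Example~\ref{ex_small} and Theorem~\ref{thm_single} extend from $t$ to every $t'>t$ by adding $2(t'-t)$ vulnerable edges from $S$ to $T$. By the arguments used for the direct edges in Theorem~\ref{thm_multicast}, this preserves $k$ and does not increase the capacity.

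\begin{table}[htp]
\begin{center}
\begin{tabular}{llll}
\hline
networks & $\cU$ & lower bound & upper bound\\
\hline
unshared single-layer & $out(S)$ & $15/14$ & $2$\\
single-layer & $out(S)$ & $\Omega(\log t)$ & $O(\log t)$\\
arbitrary & $out(S)$ & $\Omega(\log t)$ & $2t+1$\\
one terminal & arbitrary & $\Omega(\log t/\log\log t)$ & $2t+1$\\
\hline
\end{tabular}
\caption{Bounds for the supremum of $k/\gamma$ over networks with $k\ge1$ and adversarial power $t$.}
\label{table_summary}
\end{center}
\end{table}

The main open problem is the order of the gap in the last two rows. Theorem~\ref{thm_criterion} relies on the fact that a relay sees unmixed source symbols, and we do not know whether a second layer of relays can make the gap polynomial in $t$. It is also open whether the gap is bounded for one terminal and $\cU=out(S)$, and what the best constant in Theorem~\ref{thm_half} is. Finally, our codes need very large alphabets. In the spirit of \cite{Kurz}, it would be interesting to know how small the alphabet can be for a constant fraction of $k$ to be achievable in simple $3$-level networks.

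\end{document}
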